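\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Sharp Rates for Profit-Optimal LLM Training,\\ with and without Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Better hardware and algorithms make large language models (LLMs) cheaper to train, but it is not obvious how much more a firm should spend as a result. \citet{hao} posed this question for a monopolist with a Leontief scaling law. They bounded optimal model size by a near-linear function of hardware efficiency $E$, and training expenditure by a subquadratic one. We determine the exact asymptotics, including leading constants. Model size grows with at most half the previous exponent. Expenditure grows polynomially, grows logarithmically, or tends to zero, depending on how demand responds to quality. With scaling exponents $0.3$ and demand linear in quality, the bound $O(E^{1.86})$ becomes $\Theta(E^{3/7})$. With logarithmic demand, $O(E)$ becomes $\Theta(\ln E)$. Our theorem also covers Chinchilla scaling, unequal scaling exponents, and every pure equilibrium of Cournot competition among any fixed number of firms. Competition changes only the constants, and when demand grows polynomially in quality, the scaling exponents limit the number of firms that train a model. For a monopolist, we also give two-sided bounds that are uniform in hardware and algorithmic efficiency, and we classify all power-law demand exponents, including superlinear ones.
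\end{abstract}

\section{Introduction}

Investment in LLM training is guided by scaling laws, which predict the quality of a model from its size $n$ and its number of training tokens $d$ \citep{kaplan,hoffmann}. A scaling law tells a firm how to divide a training budget. The size of the budget depends also on the price of compute and on what consumers will pay for quality.

\citet{hao} combine these ingredients in a model of a profit-maximizing monopolist. Their main result bounds the optimal model size $n^*$, data budget $d^*$, and training expenditure $C^*$ from above. The bounds involve hardware efficiency $E$, a scaling exponent $\alpha$, and an exponent $\gamma$ that measures how quickly the returns to quality diminish. They suggest that the true rates may be sublinear, as their numerical plots indicate for $\gamma=-1$. They also leave Chinchilla scaling, competition, and superlinear demand outside their analysis.

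\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcccc}
\toprule
& \multicolumn{2}{c}{Model size $n^*$ and data $d^*$} & \multicolumn{2}{c}{Training expenditure $C^*$}\\
& Previous bound & Exact order & Previous bound & Exact order\\
\midrule
$-1/\alpha<\gamma<0$ & $E^{\frac1{1+\alpha\gamma}}$ & $E^{\frac1{2+2\alpha\gamma}}$ & $E^{\frac{1-\alpha\gamma}{1+\alpha\gamma}}$ & $E^{\frac{-\alpha\gamma}{1+\alpha\gamma}}$\\
$\gamma=0$ & $E$ & $\sqrt{E\ln E}$ & $E$ & $\ln E$\\
$\gamma>0$ & $E^{\frac1{1+\alpha\gamma}}$ & $E^{\frac1{2+\alpha\gamma}}$ & $E^{\frac{1-\alpha\gamma}{1+\alpha\gamma}}$ & $E^{\frac{-\alpha\gamma}{2+\alpha\gamma}}$\\
\bottomrule
\end{tabular}
\caption{Growth in $E$ when both scaling exponents equal $\alpha$. The previous bounds \citep[Theorems 1 and 2]{hao} concern a Leontief monopolist and assume $\alpha\gamma\le1$. The exact orders follow from Theorem~\ref{thm:main}, and hold also under Chinchilla scaling and competition.}
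\label{tab:rates}
\end{table}

In this paper, we replace the upper bounds with asymptotic equalities (Table~\ref{tab:rates}) and treat all three extensions. We work in a game in which $m$ firms train models and then sell tokens (Section~\ref{sec:setup}). The problem of \citeauthor{hao} is the case of one firm with Leontief scaling.

Our main result (Section~\ref{sec:main}) gives each firm's model size, data budget, sales, and expenditure up to a factor $1+o(1)$. We do not assume that equilibria are symmetric. We prove that all firms that train a model become asymptotically identical. We also prove that equilibria exist for realistic exponents, and we bound the number of firms that train. With exponents $0.3$ and demand linear in quality, at most three firms do so, however many could.

Section~\ref{sec:inference} then considers a monopolist whose inference costs need not be small. Optimal quality turns out to be the smaller of two ceilings, one set by training costs and one by inference costs. The earlier exponent $1/(1+\alpha\gamma)$ belongs to the second ceiling, which does not bind in the setting of Table~\ref{tab:rates}.

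Finally, Section~\ref{sec:empirics} revisits the comparison with industry trends. Under the calibration of \citeauthor{hao}, fivefold annual growth in expenditure requires $\gamma\approx-0.96$, whereas their bound allowed $\gamma\approx-0.77$. Demand would thus have to be almost exactly linear in quality.

\section{Setup: LLM Firms and the Market for Tokens}\label{sec:setup}

Demand and costs follow \citet{hao}. The parameters $\alpha,\beta,\omega,\delta>0$, $\gamma\in\mathbb R$, $r\in(0,\infty]$, and $m\ge1$ introduced below are fixed, while the \emph{technology} $(E,a,b)\in(0,\infty)^3$ varies. We write $x\sim y$ if $x/y\to1$, and $x\asymp y$ if $x/y$ is bounded above and below by positive constants. We write $x_+=\max\{x,0\}$.

\subsection{Consumer Demand}

If firm $i$ sells $t_i$ tokens from a model of quality $q_i$, it receives the price
\[
p_i=\omega f(q_i)-\delta\sum_j t_j,
\qquad
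f(q)=\begin{cases}(1-q^{-\gamma})/\gamma&\gamma\ne0,\\ \ln q&\gamma=0.\end{cases}
\]
In every case $qf'(q)=q^{-\gamma}$, and $f(q)>0$ exactly when $q>1$. Willingness to pay is bounded if $\gamma>0$ and grows like $q^{|\gamma|}$ if $\gamma<0$.

\paragraph{Related Approaches.}
\citet{sardana} minimize training plus inference cost for a given quality and demand, and \citet{villalobos} compute profit-maximizing scaling policies for a given compute budget. Two recent papers study competition. \citet{huang} let firms choose $n$ and $d$ under Chinchilla scaling and compute limits, and then set prices under logit demand with fixed potential spending. They prove equilibrium existence and study subsidies. \citet{qiu} study two providers that divide fixed budgets between accuracy and latency. To our knowledge, none of these works determines the rates in Table~\ref{tab:rates}. The idea that escalating investment limits the number of firms is classical \citep{dasgupta,sutton}, and our bound on that number is an instance of it.

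\subsection{Scaling Laws}

A \emph{design} is a pair $(n,d)\in(0,\infty)^2$. Its quality is
\[
q(n,d)=\Big((an^\alpha)^{-r}+(bd^\beta)^{-r}\Big)^{-1/r},
\]
where $a$ and $b$ measure parameter and data efficiency. For $r=1$, quality is the inverse of the reducible loss in the Chinchilla law \citep{hoffmann}. For $r=\infty$, we read the formula as the Leontief law $\min\{an^\alpha,bd^\beta\}$. We will use the constants
\[
\kappa=\frac1\alpha+\frac1\beta,\qquad
\nu=\Big(1+\frac\alpha\beta\Big)^{1/(r\alpha)},\qquad
\mu=\Big(1+\frac\beta\alpha\Big)^{1/(r\beta)},
\]
with $\nu=\mu=1$ when $r=\infty$.

\subsection{Profit Maximization Game}

There are $m$ firms. First, each simultaneously either abstains or trains a design, paying $C=6nd/E$. The firms that train are \emph{active}. Second, the active firms observe all designs and simultaneously choose quantities $t_i\ge0$, paying $2n_i/E$ per token. An abstaining firm earns zero, and an active firm earns
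\[
\pi_i=\Big(v_i-\delta\sum_jt_j\Big)t_i-C_i,
\qquad v_i=\omega f(q_i)-\frac{2n_i}{E}.
\]
We call $v_i$ the \emph{net value} of the design. An \emph{equilibrium} is a subgame-perfect equilibrium in pure strategies. For $m=1$, this is a global maximum of profit.

\section{Behavior of Firms in Equilibrium}

This section reduces the game to a few identities. They involve the \emph{inference efficiency} $Y$ and the \emph{training efficiency} $Z$, defined by
\[
Y=Ea^{1/\alpha},\qquad Z=\frac{Ea^{1/\alpha}b^{1/\beta}}{6\nu\mu}.
\]

\begin{lemma}\label{lem:invariance}
Equilibrium qualities, sales, and expenditures depend on the technology only through $Y$ and $Z$.
\end{lemma}
\begin{proof}
Describe a design by $x=an^\alpha$ and $y=bd^\beta$. These determine $q$. The cost per token is $2x^{1/\alpha}/Y$, and the training cost is $x^{1/\alpha}y^{1/\beta}/(\nu\mu Z)$.
\end{proof}

Next we record the compute-optimal design, following the calculation of \citet{hoffmann}.

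\begin{lemma}\label{lem:cost}
Every design of quality $q$ has $C\ge q^\kappa/Z$. Equality holds for the compute-optimal design
\[
n_0(q)=\nu(q/a)^{1/\alpha},\qquad d_0(q)=\mu(q/b)^{1/\beta}.
\]
\end{lemma}
\begin{proof}
This is immediate for $r=\infty$. Otherwise let $s=(q/(an^\alpha))^r\in(0,1)$, so that
\begin{equation}\label{eq:share}
n=(q/a)^{1/\alpha}s^{-1/(r\alpha)},\qquad d=(q/b)^{1/\beta}(1-s)^{-1/(r\beta)}.
\end{equation}
The product $nd$ is minimized at $s_0=\beta/(\alpha+\beta)$.
\end{proof}

The second stage is a standard linear Cournot game.

\begin{lemma}\label{lem:cournot}
The second stage has a unique equilibrium. It satisfies $\delta t_i=(v_i-P)_+$ and $\pi_i=\delta t_i^2-C_i$, where $P=\delta\sum_jt_j$ is the unique solution of $P=\sum_j(v_j-P)_+$. For every set $I$ of active firms,
\[
P\ge\frac1{|I|+1}\sum_{j\in I}v_j.
\]
Equality holds if $I$ contains all active firms and every $v_j$ exceeds the right-hand side.
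\end{lemma}
\begin{proof}
Profit is strictly concave in $t_i$, and its optimality condition is $\delta t_i=(v_i-P)_+$. Summing gives the equation for $P$, whose left side increases and whose right side is nonincreasing. The inequality follows from $P\ge\sum_{j\in I}(v_j-P)$. In the last case, the displayed right-hand side solves the equation.
\end{proof}

We can now write the first-order conditions for the training stage.

\begin{lemma}\label{lem:foc}
Consider an equilibrium with $k\ge1$ active firms, and let $\chi=2k/(k+1)$. Each active firm has $t>0$, $q>1$, $C\le\delta t^2$, and
\begin{equation}\label{eq:foc}
\chi t\Big(\omega q^{-\gamma}-\frac{2n}{\alpha E}\Big)=\kappa C.
\end{equation}
If $r=\infty$, its design is compute-optimal. If $r<\infty$, the share $s$ in \eqref{eq:share} satisfies
\begin{equation}\label{eq:mix}
\frac{s}{1-s}=\frac\beta\alpha\Big(1+\frac{\chi t}{3d}\Big).
\end{equation}
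In both cases $n_0(q)/\nu\le n\le n_0(q)$ and $d\ge d_0(q)$. Along any sequence of equilibria in which $t/d\to0$, we have $n\sim n_0(q)$, $d\sim d_0(q)$, and $C\sim q^\kappa/Z$.
\end{lemma}
\begin{proof}
A firm can abstain, so $\delta t^2\ge C>0$. Hence all active firms have $v>P>0$, which implies $q>1$. By Lemma~\ref{lem:cournot}, the formula $\delta t_i=v_i-\sum_jv_j/(k+1)$ holds at the equilibrium designs and near them. The derivative of $\delta t_i^2$ with respect to $v_i$ is therefore $\chi t_i$.

For $r<\infty$, the elasticities of $q$ in $n$ and $d$ are $\alpha s$ and $\beta(1-s)$. The first-order conditions are
\[
\alpha s\,\chi\omega tq^{-\gamma}=C+\frac{2\chi nt}{E},
\qquad
\beta(1-s)\,\chi\omega tq^{-\gamma}=C.
\]
Dividing them by $\alpha$ and $\beta$ and adding gives \eqref{eq:foc}. Their ratio gives \eqref{eq:mix}. Thus $s\ge s_0$, and $s\to s_0$ if $t/d\to0$. The remaining claims follow from \eqref{eq:share}.

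For $r=\infty$, reducing a slack input lowers $C$ without lowering $v$, so the design is $(n_0(q),d_0(q))$. Differentiating profit along this curve with respect to $\ln q$ gives \eqref{eq:foc}.
\end{proof}

\section{Exact Scaling in Hardware and Algorithmic Efficiency}\label{sec:main}

We now let the technology improve. Assume $\kappa+2\gamma>0$, and define for $k\ge1$
\[
A_k=\frac{2k\,\omega^2}{(k+1)^2\kappa\delta},
\qquad
Q_k=\begin{cases}
(A_kZ/|\gamma|)^{1/(\kappa+2\gamma)}&\gamma<0,\\[2pt]
(A_kZ\ln Z/\kappa)^{1/\kappa}&\gamma=0,\\[2pt]
(A_kZ/\gamma)^{1/(\kappa+\gamma)}&\gamma>0.
\end{cases}
\]
A sequence of technologies is \emph{training-dominated} if
\begin{equation}\label{eq:T}
Z\to\infty\qquad\text{and}\qquad f(Q_1)/d_0(Q_1)\to0. \tag{T}
\end{equation}
This condition involves only exogenous quantities. It holds whenever $Z\to\infty$ with $b$ fixed and $\gamma>-1/\beta$. In particular, it holds as $E\to\infty$ with $a,b$ fixed throughout the range considered by \citet{hao}, namely $\alpha=\beta\le1$ and $\gamma>-1$. It also holds at $\gamma=-1$ if $\alpha=\beta<1$.

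\subsection{Model Size, Data, and Expenditure}

Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\kappa+2\gamma>0$. Take a training-dominated sequence of technologies and any equilibrium for each, and let $k$ denote its number of active firms. Then $k\ge1$ eventually, and every active firm satisfies
\[
q^*\sim Q_k,\qquad
n^*\sim\nu\Big(\frac{Q_k}{a}\Big)^{1/\alpha},\qquad
d^*\sim\mu\Big(\frac{Q_k}{b}\Big)^{1/\beta},\qquad
t^*\sim\frac{\omega f(Q_k)}{(k+1)\delta}.
\]
Its training expenditure satisfies
\[
C^*\sim\frac{Q_k^\kappa}{Z}=
\begin{cases}
(A_k/|\gamma|)^{\frac{\kappa}{\kappa+2\gamma}}\;Z^{\frac{-2\gamma}{\kappa+2\gamma}}&\gamma<0,\\[3pt]
(A_k/\kappa)\ln Z&\gamma=0,\\[3pt]
(A_k/\gamma)^{\frac{\kappa}{\kappa+\gamma}}\;Z^{\frac{-\gamma}{\kappa+\gamma}}&\gamma>0.
\end{cases}
\]
\end{theorem}

Setting $\kappa=2/\alpha$ gives Table~\ref{tab:rates}. In that case $n^*$, $d^*$, and $C^*$ are sublinear in $E$ if and only if $\alpha\gamma>-1/2$. This confirms the sublinearity suggested by \citeauthor{hao} for all $\gamma\ge-1$ when $\alpha<1/2$. The parameter $r$ enters only through $\nu$ and $\mu$, so Leontief and Chinchilla scaling give the same exponents.

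For a monopolist with $\gamma<0$, the formula is also an upper bound at every finite technology. Indeed, \eqref{eq:foc} and $2\delta t\le\omega q^{-\gamma}/|\gamma|$ give
$q^\kappa/Z\le C\le A_1q^{-2\gamma}/|\gamma|$.
Hence $q^*\le Q_1$ and $C^*\le Q_1^\kappa/Z$.

\subsection{Existence and the Number of Firms}

The next theorem shows that equilibria exist and restricts the values of $k$. Its proof is in Appendix~\ref{app:exist}.

\begin{theorem}\label{thm:exist}
Let $\kappa+2\gamma>0$. The following hold for all sufficiently late terms of a training-dominated sequence.
\begin{enumerate}
\item If $\gamma\ge0$, an equilibrium exists, and all $m$ firms are active in every equilibrium.
\item If $\gamma<0$, let $h=\kappa/(2|\gamma|)>1$. Every equilibrium has $1\le k\le h$. If $m=1$ or $h\ge3/2$, there is an equilibrium with $k=\min\{m,\lceil h\rceil-1\}$.
\end{enumerate}
\end{theorem}

The condition $h\ge3/2$ holds whenever $-1\le\gamma<0$ and $\alpha,\beta\le2/3$. For such $h$, the bound $k\le\lfloor h\rfloor$ is attained if $h$ is not an integer and $m\ge\lfloor h\rfloor$. For example, $\alpha=\beta=0.3$ and $\gamma=-1$ give $h=10/3$, so the market supports three firms and no more. By Theorem~\ref{thm:main}, each of the three spends $(3/4)^{10/7}\approx0.66$ times as much as a monopolist. The industry spends about twice as much, and its spending grows at the same rate.

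\section{Scaling When Inference Costs Matter}\label{sec:inference}

Condition \eqref{eq:T} can fail if data efficiency improves quickly or if demand is strongly superlinear. For a monopolist, we can remove it at the price of unspecified constants. Both results of this section are proved in Appendix~\ref{app:inference}.

\begin{theorem}\label{thm:uniform}
Let $m=1$ and $\gamma>-\min\{1/\alpha,\kappa/2\}$. There is a constant $L$ such that, whenever $Y,Z\ge L$, an optimal design exists and every optimum satisfies
\[
q^*\asymp\min\big\{Q_1,\;Y^{\alpha/(1+\alpha\gamma)}\big\},\qquad
n^*\asymp n_0(q^*),\qquad
d^*\asymp\Lambda\, d_0(q^*),\qquad
C^*\asymp\Lambda\,\frac{(q^*)^\kappa}{Z}.
\]
Here $\Lambda=\big(1+f(q^*)/d_0(q^*)\big)^{1/(1+r\beta)}$, with $\Lambda=1$ if $r=\infty$. Neither $L$ nor the implied constants depend on $E$, $a$, or $b$.
\end{theorem}

The two terms of the minimum are the ceilings imposed by training and inference costs. The factor $\Lambda$ measures training beyond the compute-optimal token count, the effect that \citet{sardana} found for exogenous demand.

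To compare with the earlier bounds, let $\alpha=\beta$ and $\rho=(a/b)^{1/\alpha}$. Direct substitution gives
\begin{equation}\label{eq:rho}
\frac{Y^2}{Z}\asymp\rho E,\qquad
\Big(\frac{f(Q_1)}{d_0(Q_1)}\Big)^2\asymp\frac{f(Q_1)Q_1^\gamma}{\rho E}.
\end{equation}
For $\gamma<0$, the hypothesis $E>1/(6\delta\rho)$ of \citeauthor{hao} therefore gives $q^*\asymp Q_1$ and $\Lambda\asymp1$ for large $Z$. Under that hypothesis,
$C^*\asymp\big(E(ab)^{1/\alpha}\big)^{-\alpha\gamma/(1+\alpha\gamma)}$
uniformly in all three efficiencies.

We can also describe the effect of hardware improvements for every real $\gamma$.

\begin{theorem}\label{thm:phases}
Let $m=1$, fix $a$ and $b$, and let $E\to\infty$. Exactly one of the following cases applies.
\begin{enumerate}
\item If $\gamma>-\min\{1/\beta,\kappa/2\}$, the formulas of Theorem~\ref{thm:main} hold with $k=1$.
\item If $-1/\alpha<\gamma\le-1/\beta$, then
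\[
n^*\asymp E^{\frac1{1+\alpha\gamma}},\qquad
q^*\asymp(n^*)^\alpha,\qquad
d^*\asymp(q^*)^{\frac{r-\gamma}{1+r\beta}},\qquad
C^*\asymp(q^*)^{-\gamma}d^*,
\]
where the exponent for $d^*$ is $1/\beta$ if $r=\infty$.
\item If $\gamma\le-\max\{1/\alpha,\kappa/2\}$, profit is unbounded above for all sufficiently large $E$.
\end{enumerate}
\end{theorem}

The second case is the one in which the inference ceiling binds. It requires $\alpha<\beta$, and for realistic exponents it requires strongly superlinear demand.

\section{Empirics: Implied Growth in Training Expenditure}\label{sec:empirics}

We use the figures that \citet{hao} take from Epoch AI. Each year, training compute grows by a factor of $5$, hardware efficiency by $1.37$, and algorithmic efficiency by $3$. Like them, we set $\alpha=\beta=0.3$ and $a\propto b$. By \eqref{eq:rho}, condition \eqref{eq:T} then holds for $-1/\alpha<\gamma\le0$.

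Let $\tau$ denote time in years. Their calibration, which we call A, takes $ab\propto3^\tau$, so $Z$ grows by a factor of about $53.3$ per year. If the factor $3$ instead measures the fall in compute needed to reach a given quality, Lemma~\ref{lem:cost} gives $(ab)^{1/\alpha}\propto3^\tau$. Under this calibration, B, the annual factor for $Z$ is $4.11$. Theorem~\ref{thm:main} gives the following long-run annual growth factors for $C^*$.\footnote{The previous bounds are evaluated from the formulas of \citet{hao}. For $\gamma=-1$, their text reports $7.59$.}

\begin{center}
\begin{tabular}{lccc}
\toprule
$\gamma$ & Previous bound (A) & Exact rate (A) & Exact rate (B)\\
\midrule
$-1$ & 8.62 & 5.50 & 1.83\\
$-0.77$ & 4.97 & 3.30 & 1.53\\
$-0.5$ & 2.92 & 2.02 & 1.28\\
$0$ & 4.11 & linear in $\tau$ & linear in $\tau$\\
\bottomrule
\end{tabular}
\end{center}

Fivefold growth requires $\gamma\approx-0.96$ under A and $\gamma\approx-1.77$ under B. If the observed factor $5$ is read as growth in FLOPs, the target for expenditure is $5/1.37\approx3.65$, and these values become $-0.82$ and $-1.59$.

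\section{Discussion: What Sustains Growth in Training Expenditure?}

In this model, steady technical progress sustains exponential growth in spending when willingness to pay grows as a power of quality. With logarithmic demand, spending rises by a roughly constant number of dollars each year. With bounded demand, it eventually falls, although models keep improving.

\subsection{Comparison with Earlier Conclusions}

Our results strengthen the conclusion of \citet{hao} that current growth is profit-optimal only under favorable assumptions about demand. Cournot competition among a fixed number of firms does not alter that conclusion.

We reach a different conclusion about parameter efficiency. \citeauthor{hao} read their bounds as saying that expenditure rises with $E$ and falls with $a$. By Lemma~\ref{lem:invariance}, multiplying $a$ by $\lambda$ at fixed $b$ affects expenditure exactly as multiplying $E$ by $\lambda^{1/\alpha}$ does, so the two effects have the same sign. In their setting with $\gamma\le0$, Theorem~\ref{thm:main} shows that $C^*\to\infty$ as $a\to\infty$. Bounds that decrease in $a$ must therefore be read as statements about $E$ with $a$ fixed.

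\subsection{Assumptions and Future Work}

We assume demand that is linear in quantity, a common technology, unlimited data, and a single generation of models. Our rates are asymptotic, and we do not claim that the industry is already close to the limit. For competing firms, we have not treated mixed equilibria, sequences that violate \eqref{eq:T}, or existence when $1<h<3/2$. For $\gamma\ge0$, it would also be useful to let $m$ grow with $Z$.

\appendix

\section{Proof of the Exact Scaling Result}\label{app:main}

We prove Theorem~\ref{thm:main}, together with the restrictions on $k$ in Theorem~\ref{thm:exist}. Since $k$ takes finitely many values, we may pass to a subsequence on which it is constant.

\subsection{Preliminary Bounds}

Write $Q=Q_1$. For each fixed $j\ge1$, the definitions give $Q_j\asymp Q\to\infty$ and
\begin{equation}\label{eq:Q}
Q_j^\kappa/Z\sim A_jf(Q_j)Q_j^{-\gamma}.
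\end{equation}
By Lemma~\ref{lem:cost} and \eqref{eq:T},
\begin{equation}\label{eq:small}
\frac{n_0(Q)}{E}=\frac{Q^\kappa}{6Zd_0(Q)}\asymp Q^{-\gamma}\frac{f(Q)}{d_0(Q)}=o(Q^{-\gamma}).
\end{equation}

For $q>1$, let $H(q)=q^{\kappa+\gamma}/f(q)$. Then $H(Q)\asymp Z$ by \eqref{eq:Q}. As $q\to\infty$, the elasticity $qH'(q)/H(q)$ tends to $\min\{\kappa+\gamma,\kappa+2\gamma\}>0$. Hence, for $q$ above a fixed constant,
\begin{equation}\label{eq:H}
H(q)=O(Z)\implies q=O(Q),\qquad Z=O(H(q))\implies Q=O(q).
\end{equation}

An active firm has $\delta t\le\omega f(q)$. Lemma~\ref{lem:cost} and \eqref{eq:foc} thus give $q^\kappa/Z\le C=O(f(q)q^{-\gamma})$, that is, $H(q)=O(Z)$. Using $n\le n_0(q)$ and \eqref{eq:small}, every active firm satisfies
\begin{equation}\label{eq:upper}
q=O(Q),\qquad n/E=o(Q^{-\gamma}).
\end{equation}

In both cases below we will show that $n/E=o(q^{-\gamma})$. Once this is known, \eqref{eq:foc} gives $\kappa C\sim\chi\omega tq^{-\gamma}$, and so $t/(3d)=2nt/(EC)\to0$. Lemma~\ref{lem:foc} then yields
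\begin{equation}\label{eq:reduced}
n\sim n_0(q),\qquad d\sim d_0(q),\qquad C\sim\frac{q^\kappa}{Z}\sim\frac{\chi\omega tq^{-\gamma}}{\kappa}.
\end{equation}

\subsection{Bounded and Logarithmic Demand ($\gamma\ge0$)}

Let $V=\omega f(Q)$, and note that $Q^{-\gamma}=o(V)$. By \eqref{eq:upper}, every active firm has $v\le(1+o(1))V$.

Any firm can deviate to the compute-optimal design of quality $Q$. By \eqref{eq:Q} and \eqref{eq:small}, this design costs $o(V^2)$ and has net value $(1-o(1))V$. After the deviation, the largest net value is $\bar v\sim V$, and $P\le m(\bar v-P)_+$ implies $P\le m\bar v/(m+1)$. The deviating firm therefore earns at least
\[
(1-o(1))\frac{V^2}{\delta(m+1)^2}.
\]
Its equilibrium profit is at least as large. Hence $k=m$, and every firm has $\delta t_i\ge(1-o(1))V/(m+1)$. It follows that $v_i=\delta t_i+\delta\sum_jt_j\ge(1-o(1))V$. Thus $v_i\sim V$ for all $i$, and $\delta t_i\sim V/(m+1)$.

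Since $\gamma\ge0$, \eqref{eq:upper} gives $n/E=o(q^{-\gamma})$, so \eqref{eq:reduced} applies. Using $f(Q)\sim f(Q_m)$ and \eqref{eq:Q},
\[
q^{\kappa+\gamma}\sim\frac{Z\chi\omega V}{\kappa\delta(m+1)}=A_mZf(Q)\sim Q_m^{\kappa+\gamma}.
\]
So $q\sim Q_m$, and \eqref{eq:reduced} gives the remaining formulas.

\subsection{Polynomial Demand ($\gamma<0$)}

Let $g=-\gamma$, $h=\kappa/(2g)>1$, and $V_j=\omega Q_j^g/g$.

\paragraph{Every active firm has quality of order $Q$.}
Suppose that $P=o(V_1)$ along a subsequence. This includes the possibility $k=0$. Each active firm has $v_j=P+\delta t_j\le2P$, and every firm earns at most $P^2/\delta=o(V_1^2)$.

Let one firm deviate to the compute-optimal design of quality $\varepsilon Q$, for a fixed $\varepsilon>0$. By \eqref{eq:small}, its net value is $v\sim\varepsilon^gV_1$. All rivals eventually have net value below $v/2$, so the new value of $P$ is $v/2$. The deviating firm earns
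\[
(1+o(1))\frac{\varepsilon^{2g}V_1^2}{4\delta}-\varepsilon^\kappa\frac{Q^\kappa}{Z}.
\]
We have $Q^\kappa/Z\asymp V_1^2$ and $\kappa>2g$. For small $\varepsilon$, this profit is at least a positive multiple of $V_1^2$, a contradiction.

Hence $k\ge1$ and $P/V_1$ is bounded away from zero. Every active firm has $\omega q^g/g>v>P$, so $q\asymp Q$ by \eqref{eq:upper}. Consequently $n/E=o(q^g)$, $v\sim\omega q^g/g$, and \eqref{eq:reduced} applies.

\paragraph{The limiting equations.}
The definition of $Q_k$ gives the identity
\begin{equation}\label{eq:c0}
\frac{\delta Q_k^\kappa}{ZV_k^2}=c_0,\qquad\text{where } c_0=\frac{k}{h(k+1)^2}.
\end{equation}
Take any subsequence on which $v_i/V_k\to z_i\in(0,\infty)$ for each active firm, and let $S=\sum_iz_i$. Then
\[
\frac{q_i}{Q_k}\to z_i^{1/g},\qquad
\frac{\delta t_i}{V_k}\to x_i:=z_i-\frac{S}{k+1},\qquad
\frac{\delta C_i}{V_k^2}\to c_0z_i^{2h}.
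\]
By \eqref{eq:reduced}, $2hC_i\sim\chi t_iv_i$. In the limit, this reads $(k+1)x_i=z_i^{2h-1}$, or
\begin{equation}\label{eq:limit}
\varphi(z_i)=S,\qquad\text{where }\varphi(z)=(k+1)z-z^{2h-1}.
\end{equation}
Nonnegative profit gives $x_i^2\ge c_0z_i^{2h}$, which becomes
\begin{equation}\label{eq:viable}
z_i^{2h-2}\ge k/h.
\end{equation}

\paragraph{The limit is symmetric.}
Summing \eqref{eq:limit} over $i$ gives $\sum_iz_i^{2h-1}=\sum_iz_i$. Some $z_i$ is therefore at most $1$, and \eqref{eq:viable} implies $k\le h$. If $k\ge2$ and $z^{2h-2}>k/h$, then
\[
\varphi'(z)<k+1-(2h-1)\frac kh=1-k+\frac kh\le0.
\]
So $\varphi$ is injective on the range allowed by \eqref{eq:viable}, and all $z_i$ are equal. This is trivially true for $k=1$ as well. The summed equation now forces $z_i=1$.

Every subsequential limit is thus the same. We conclude that $q_i\sim Q_k$ and $\delta t_i\sim V_k/(k+1)$, and \eqref{eq:reduced} completes the proof. \qed

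\section{Proof of the Existence Result}\label{app:exist}

The restrictions on $k$ in Theorem~\ref{thm:exist} follow by applying Appendix~\ref{app:main} to any subsequence of equilibria that would violate them. To construct equilibria, we maximize a potential function \citep{monderer} over a restricted set of designs and then exclude all other deviations.

\subsection{A Local Potential}

For $\gamma\ge0$, let $k=m$ and $V=\omega f(Q_k)$. For $\gamma<0$, let $k=\min\{m,\lceil h\rceil-1\}$ and $V=V_k$. Choose $k$ firms as \emph{incumbents}, and let the others abstain. To each design we associate
\[
z=v/V,\qquad c=\delta C/V^2,
\]
and we measure profit in units of $V^2/\delta$. The \emph{reference design} is the compute-optimal design of quality $Q_k$. It has $z\to1$ by \eqref{eq:small}.

Let $S_{-i}$ be the sum of $z_j$ over the incumbents other than $i$. By Lemma~\ref{lem:cournot}, incumbent $i$ earns at most
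\begin{equation}\label{eq:u}
\frac{(kz_i-S_{-i})_+^2}{(k+1)^2}-c_i.
\end{equation}
Fix $0<\varepsilon<1/(2k)$. If every incumbent has $|z_j-1|\le\varepsilon$, then every $kz_j-S_{-j}$ is positive and \eqref{eq:u} is the exact profit. In that region, consider
\[
\Phi=\frac{k}{(k+1)^2}\Big[(k+1)\sum_jz_j^2-\Big(\sum_jz_j\Big)^2\Big]-\sum_jc_j.
\]
The difference between $\Phi$ and \eqref{eq:u} does not depend on the design of firm $i$. Thus, if all designs in a set $\mathcal D$ have $|z-1|\le\varepsilon$, a maximizer of $\Phi$ on $\mathcal D^k$ admits no profitable deviation within $\mathcal D$.

A maximizer exists if $\mathcal D$ is also nonempty and closed, and $c$ is bounded on it. Indeed, $z>0$ implies $an^\alpha>1$ and $bd^\beta>1$, while a bound on $c$ bounds $nd$. So $\mathcal D$ is compact.

\subsection{Bounded and Logarithmic Demand ($\gamma\ge0$)}

Let $\mathcal D$ consist of the designs with $z\ge1-\varepsilon$ and $c\le z^2$. The reference design has $c\to0$, so it eventually lies in $\mathcal D$.

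Uniformly on $\mathcal D$, we have $z\le1+o(1)$. For $\gamma>0$, this holds because $f<1/\gamma$ and $V\to\omega/\gamma$. For $\gamma=0$, the condition $c\le z^2$ implies $q^\kappa/Z\le\omega^2(\ln q)^2/\delta$, so $\ln q\le(1+o(1))\ln Z/\kappa\sim\ln Q_m$.

We may therefore take a maximizer of $\Phi$ on $\mathcal D^m$. Each firm earns at least what it would earn with the reference design, namely
\[
\frac{(m-S_{-i})^2}{(m+1)^2}-o(1),\qquad\text{where } m-S_{-i}>\frac12>m\varepsilon.
\]
This is positive, so neither abstaining nor a design with $c>z_+^2$ is an improvement. By \eqref{eq:u}, a design with $z<1-\varepsilon$ earns at most $(m-S_{-i}-m\varepsilon)^2/(m+1)^2$. This is smaller by at least $(m\varepsilon)^2/(m+1)^2-o(1)$. All deviations outside $\mathcal D$ are thus eventually unprofitable.

\subsection{Polynomial Demand ($\gamma<0$)}

Here $1\le k<h$. The reference design has $c=c_0$ by \eqref{eq:c0}. Every design has $z\le(q/Q_k)^g$ and $c\ge c_0(q/Q_k)^\kappa$, so
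\begin{equation}\label{eq:envelope}
c\ge c_0z_+^{2h}.
\end{equation}

\paragraph{The candidate equilibrium.}
Let $\Phi_0(z_1,\dots,z_k)$ be $\Phi$ with each $c_j$ replaced by $c_0z_j^{2h}$. This function does not depend on the technology. Its gradient vanishes at $\mathbf 1=(1,\dots,1)$, where its Hessian is
\[
\frac{2k}{(k+1)^2}\big[(k+2-2h)I-\mathbf 1\mathbf 1^\top\big].
\]
This matrix is negative definite. For $k\ge2$ we have $2h>2k\ge k+2$, and for $k=1$ the bracket is $2-2h<0$. Shrink $\varepsilon$ so that $\mathbf 1$ is the unique maximizer of $\Phi_0$ on $[1-\varepsilon,1+\varepsilon]^k$.

Let $\mathcal D$ consist of the designs with $|z-1|\le\varepsilon$ and $c\le c_0+1$, and take a maximizer of $\Phi$ on $\mathcal D^k$. Comparing it with $k$ copies of the reference design gives
\[
\Phi_0(\mathbf 1)-o(1)\le\Phi=\Phi_0(z_1,\dots,z_k)-\sum_j\big(c_j-c_0z_j^{2h}\big).
\]
By \eqref{eq:envelope}, it follows that $(z_j,c_j)\to(1,c_0)$ for every $j$. Each incumbent's profit tends to $(1-k/h)/(k+1)^2>0$, so abstaining is eventually unprofitable.

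\paragraph{Deviations by incumbents.}
Suppose an incumbent has profitable deviations along a subsequence. By \eqref{eq:u}, \eqref{eq:envelope}, and $h>1$, their values of $z$ and $c$ are positive and bounded. Let $(z,c)$ be a limit point. Since $S_{-i}\to k-1$,
\[
1-\frac kh\;\le\;\big(1+k(z-1)\big)_+^2-(k+1)^2c\;\le\;z^{2k}-\frac khz^{2h}\;\le\;1-\frac kh.
\]
The second step uses Bernoulli's inequality and \eqref{eq:envelope}. The third holds because $h>k$, and it is strict unless $z=1$. Hence $(z,c)=(1,c_0)$. Infinitely many of the deviations then lie in $\mathcal D$, which is impossible.

\paragraph{Deviations by abstaining firms.}
If $k=m$, we are done. Otherwise $k<h\le k+1$, and $h\ge3/2$ by assumption. Let $S\to k$ be the sum of the incumbents' values $z_j$. By Lemma~\ref{lem:cournot} and \eqref{eq:envelope}, an entrant earns at most
\[
\frac{\big((k+1)z-S\big)_+^2}{(k+2)^2}-c_0z_+^{2h}.
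\]
If entry is profitable along a subsequence, the entrants' values of $z$ are bounded. They have a limit point $z\ge k/(k+1)$ with
\begin{equation}\label{eq:entry}
\frac{(k+1)z-k}{z^h}\ge(k+2)\sqrt{c_0}.
\end{equation}
The left side is maximized over $z>0$ at
\[
w=1+\frac{k+1-h}{(h-1)(k+1)}\ge1,
\]
where it equals $(k+1)w^{1-h}/h$. So \eqref{eq:entry} implies
\[
hw^{2h-2}\le\frac{(k+1)^4}{k(k+2)^2}<k+1,
\]
using $k(k+2)^2-(k+1)^3=k^2+k-1>0$. On the other hand, $2h-2\ge1$ and $2h\ge k+1$, so Bernoulli's inequality gives
\[
hw^{2h-2}\ge h+\frac{2h}{k+1}(k+1-h)\ge k+1.
\]
This contradiction shows that the candidate is eventually an equilibrium. \qed

\section{Proofs of the Results with Inference Costs}\label{app:inference}

Throughout this appendix $m=1$, so a design earns $v_+^2/(4\delta)-C$.

\subsection{A Balance Equation}

In this subsection we assume only that $\gamma>-1/\alpha$. Implied constants do not depend on the technology.

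A design with nonnegative profit has $q>1$ and $2q^{1/\alpha}/Y\le2n/E<\omega f(q)$. For a given technology, this bounds $q$, and hence also $C\le\omega^2f(q)^2/(4\delta)$. Such designs therefore form a compact set.

For any fixed $\bar q>1$, the profit of the compute-optimal design of quality $\bar q$ tends to $\omega^2f(\bar q)^2/(4\delta)>0$ as $\min\{Y,Z\}\to\infty$. So an optimal design exists once $Y$ and $Z$ are large. It earns at most $\omega^2f(q^*)^2/(4\delta)$. Since $f$ is strictly increasing and $\bar q$ is arbitrary, $q^*\to\infty$ as $\min\{Y,Z\}\to\infty$, uniformly over optima. We now drop the stars.

Equation \eqref{eq:foc} gives $2n/E<\alpha\omega q^{-\gamma}$. Therefore
\[
\omega\big(f(q)-\alpha q^{-\gamma}\big)<2\delta t<\omega f(q).
\]
Since $\alpha q^{-\gamma}/f(q)\to\max\{0,-\alpha\gamma\}<1$, we have $t\asymp f(q)$. Lemma~\ref{lem:foc} gives $n\asymp n_0(q)$.

Write $d_0=d_0(q)$. For $r<\infty$, \eqref{eq:share} and \eqref{eq:mix} give
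\[
\Big(\frac d{d_0}\Big)^{r\beta}=\frac{1-s_0}{1-s}\asymp1+\frac td.
\]
If $t\le d$, then $d\asymp d_0$ and $t/d_0=O(1)$. If $t>d$, then $(d/d_0)^{1+r\beta}\asymp t/d_0>1$. In both cases,
\begin{equation}\label{eq:d}
d\asymp d_0\,(1+t/d_0)^{1/(1+r\beta)}\asymp\Lambda d_0.
\end{equation}
This also holds for $r=\infty$, where $d=d_0$. In particular, $d+t\asymp d_0+t$.

Now rewrite \eqref{eq:foc} as $\omega tq^{-\gamma}=(n/E)(6\kappa d+2t/\alpha)$. Dividing by $tq^{-\gamma}$ and substituting the estimates above yields
\begin{equation}\label{eq:balance}
1\;\asymp\;\frac{q^{1/\alpha+\gamma}}{Y}\Big(1+\frac{d_0(q)}{f(q)}\Big)\;\asymp\;\frac{q^{1/\alpha+\gamma}}{Y}+\frac{H(q)}{Z}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:uniform}}

The implications \eqref{eq:H} use only that $\kappa+2\gamma>0$ and that $q$ and $Z$ are large, so they apply here. Both terms on the right of \eqref{eq:balance} are $O(1)$. Hence $q=O(Y^{\alpha/(1+\alpha\gamma)})$ and $q=O(Q_1)$. At least one of the terms is bounded below by a positive constant, so $q$ is at least a constant multiple of one of these two ceilings. This proves the estimate for $q$. The others follow from $n\asymp n_0(q)$ and \eqref{eq:d}. \qed

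\subsection{Proof of Theorem~\ref{thm:phases}}

The three cases partition the real line because $\kappa/2$ lies between $1/\alpha$ and $1/\beta$. In the first case, $\kappa+2\gamma>0$ and \eqref{eq:T} holds, so Theorems~\ref{thm:main} and~\ref{thm:exist} apply.

In the second case, $d_0(q)/f(q)\asymp q^{1/\beta+\gamma}=O(1)$. Then \eqref{eq:balance} gives $q^{1/\alpha+\gamma}\asymp E$. Hence $n\asymp q^{1/\alpha}\asymp E^{1/(1+\alpha\gamma)}$ and $C=6nd/E\asymp q^{-\gamma}d$. By \eqref{eq:d}, $d$ is of the order of $q$ raised to the power
\[
\frac1\beta+\frac{-\gamma-1/\beta}{1+r\beta}=\frac{r-\gamma}{1+r\beta}.
\]

In the third case, let $g=-\gamma$, so that $g\ge1/\alpha$ and $2g\ge\kappa$. For $E$ and $q$ sufficiently large, the compute-optimal design of quality $q$ has net value
\[
\frac{\omega(q^g-1)}{g}-\frac{2\nu q^{1/\alpha}}{Y}\ge\frac{\omega q^g}{2g}.
\]
Its profit is at least $\big(\omega^2/(16\delta g^2)-1/Z\big)q^{2g}$. For large $E$ the coefficient is positive, so profit tends to infinity with $q$. \qed

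\end{document}
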